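\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{propo}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{{\sf T}}
\newcommand{\Oo}{{\sf O}}
\newcommand{\Ii}{{\sf I}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A sharp variational principle for reconstruction on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symbol is broadcast from the root of a regular tree through identical noisy
channels. M\'ezard and Montanari proved that, for frustrated channels, it can be
reconstructed from the leaves whenever a certain functional, the complexity,
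takes a negative value. They conjectured the same for all symmetric channels,
and did not expect their criterion to reach the reconstruction threshold.

We extend their principle to every reversible channel by adding a correction
which vanishes in the frustrated case. We also weaken its hypothesis: it is
enough that a sublevel set have a component avoiding the trivial distribution.
In this form the principle gives the exact threshold for all Potts channels and
for generic reversible channels. Finally we show that the uncorrected
conjecture is false. For the ferromagnetic Potts channel on trees of large
degree, it holds if and only if there are at least five colors.
\end{abstract}

\section{Introduction}

Give the root of a $k$-ary tree, $k\ge2$, a random color in $\{1,\dots,q\}$,
and let each vertex pass its color to its children through independent copies
of a Markov kernel $\pi$. The reconstruction problem is \emph{solvable} if the
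colors of generation $\ell$ remain correlated with the root as $\ell\to\infty$.
The basic example is the Potts channel
$\pi(y|x)=\lambda\,\delta_{x,y}+(1-\lambda)/q$. It is called ferromagnetic for
$\lambda>0$ and antiferromagnetic for $\lambda<0$.

By the theorem of Kesten and Stigum (KS) \cite{KS}, the Potts problem is
solvable when $k\lambda^2>1$. The converse holds for $q=2$ \cite{BRZ}. For large
$k$ it was proved by Sly \cite{Sly} for $q=3$, and by Mossel, Sly and Sohn
\cite{MSS} for $q=4$. Two recent preprints obtain it for all $k$, for $q=3$
\cite{O3} and for the ferromagnetic channel with $q=4$ \cite{O4}. For $q\ge5$
the KS bound is not sharp \cite{Sly}, and other criteria are needed.

M\'ezard and Montanari \cite{MM} showed that solvability is equivalent to the
existence of a non-trivial solution of the `one-step replica symmetry breaking'
equation $Q=\T Q$. Its solutions are stationary points of an explicit
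functional $\Sigma(Q)$, the complexity. Their variational principle
\cite[Proposition 3]{MM} says that, if $\pi$ is symmetric and its non-trivial
eigenvalues are negative, then
\begin{equation}\label{eq:MM}
\Sigma(Q)<0\ \text{ for some }Q\quad\Longrightarrow\quad
\text{reconstruction is solvable.}
\end{equation}
This leaves two questions. The first is whether (\ref{eq:MM}) holds for all
symmetric kernels. This is Conjecture 1 of \cite{MM}, on which the variational
bounds tabulated there for the ferromagnet depend. The second is whether the
complexity can locate the threshold itself.

The sign condition in \cite{MM} makes the quadratic part of $\Sigma$ convex.
Under a convexity hypothesis of the same kind, Coja-Oghlan, Krzakala, Perkins
and Zdeborov\'a \cite{CKPZ} proved that the analogous functional determines the
condensation transition on random graphs. Without convexity, Dominguez and
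Mourrat obtained a one-sided Hamilton--Jacobi bound for the mutual information
of the two-community block model \cite{DM1}. Obstructions to variational
formulas for that quantity appear in \cite{DM2,KM}. We know of no earlier
answer to either of the two questions.

We construct a corrected complexity for every reversible kernel, and prove that
each connected component of each of its sublevel sets contains a solution of
$Q=\T Q$ (Proposition \ref{p:main}). This contains the principle of \cite{MM}.
The resulting criterion is sharp for Potts kernels and for generic ones
(Proposition \ref{p:sharp}). For the kernels of \cite{MM} no correction is
needed, and the gain over (\ref{eq:MM}) is strict whenever the threshold lies
below the KS value (Proposition \ref{p:strict}). These results give a rigorous
form to the idea of Franz and Parisi \cite{FP} that the dynamical transition is
the birth of a second minimum of a potential.

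Some correction is necessary. Implication (\ref{eq:MM}) fails for weak kernels
with eigenvalues of both signs, and for the Potts ferromagnet with $q\le4$. For
$q=4$ it fails even on the trial family used in \cite{MM} (Proposition
\ref{p:false}). It does hold for the ferromagnet with $q\ge5$ and $k$ large
(Proposition \ref{p:true}).

The proof of the principle combines two known ideas. One is the interpolation
between true edges and trial fields \cite{Guerra,FL}, read as a
Hamilton--Jacobi equation as in \cite{DM1}. The other comes from coding theory:
the recursion preserves the ordering of channels by degradation \cite{RU}, and
its potential decreases along ordered orbits \cite{KYMP}. Here the
interpolation is run on the fixed points of the tree recursion, and no random
graph is involved.

Section \ref{s:rec} introduces the recursion and the ordering. Section
\ref{s:var} gives the principle, and Section \ref{s:sharp} proves its sharpness.
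Section \ref{s:ferro} treats the uncorrected conjecture, and Section
\ref{s:end} lists what remains open. Two lemmas are proved in the appendices.

\section{Distributional recursion}\label{s:rec}

\subsection{Definitions}

Let $\pi$ be reversible with respect to a positive probability vector $\nu$.
(In \cite{MM}, $\nu$ is uniform.) For functions on the alphabet we write
$\av u=\sum_x\nu(x)u(x)$ and $\pi u(x)=\sum_y\pi(y|x)u(y)$. Thus $\pi$ is
self-adjoint for the scalar product $\av{uv}$. We encode a distribution $\eta$
of a color by $u=\eta/\nu-1$, a point of the simplex
$\Omega=\{u:\av u=0,\ u\ge-1\}$.

Let $\cP$ be the set of probability measures on $\Omega$ with mean zero. These
are the `consistent' distributions of \cite{MM}. The set $\cP$ is convex and
compact in the weak topology, which we metrize by the Wasserstein distance
$W_1$. The trivial distribution $\Oo$ is the unit mass at $0$. We denote by
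$\Ii$ the law of $u$ when $\eta=\delta_X$ and $X\sim\nu$.

For independent $u_1,u_2,\dots$ with law $Q\in\cP$, put
\[
N_j=\prod_{i=1}^j(1+\pi u_i),\qquad z_j=\av{N_j},\qquad F_j=N_j/z_j-1 ,
\]
and define $\T_jQ\in\cP$ by
\begin{equation}\label{eq:T}
\int g\,d\T_jQ=\E\,[z_j\,g(F_j)] ,
\end{equation}
the integrand being zero when $z_j=0$. These maps are continuous. We write
$\T=\T_k$, and `fixed point' will always mean a solution of $Q=\T Q$. By Bayes'
rule, $\T^\ell\Ii$ is the law of the posterior at the root given generation
$\ell$. Reconstruction is solvable when this law does not converge to $\Oo$.

\subsection{Complexity}

Let $\varphi(y)=(1+y)\log(1+y)-y\ge0$. Define
\[
B(P,Q)=\iint\varphi(\av{u\,\pi v})\,dP(u)\,dQ(v),\qquad
\cE(Q)=\frac{k+1}2B(Q,Q),\qquad \cV(Q)=\E\,z_{k+1}\log z_{k+1}.
\]
The form $B$ is symmetric and bilinear, and $B(\Oo,\cdot)=0$. We also apply $B$
and $\cE$ to signed measures. The complexity of \cite{MM} is the continuous
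function
\[
\Sigma(Q)=\cE(Q)-\cV(Q),
\]
and $\Sigma(\Oo)=0$.

Since $z_{j+1}=z_j(1+\av{F_j\,\pi u_{j+1}})$, we have
\begin{equation}\label{eq:chain}
\E\,z_{j+1}\log z_{j+1}=\E\,z_j\log z_j+\E\,z_j\,\varphi(\av{F_j\,\pi u_{j+1}}).
\end{equation}
This only uses that $u_{j+1}$ is centered and independent of the other inputs.
Summing over $j$ gives the first identity below. Varying the law of one input
gives the second, for the derivative in a direction $b=P-P'$ with $P,P'\in\cP$:
\begin{equation}\label{eq:dV}
\cV(Q)=\sum_{j=1}^kB(\T_jQ,Q),\qquad d\cV(Q)[b]=(k+1)\,B(\T Q,b).
\end{equation}

We call $\pi$ \emph{frustrated} if it is negative definite on centered
functions. For uniform $\nu$ this is the definition of \cite{MM}. In this case
\begin{equation}\label{eq:frus}
\cE(P-Q)>0\qquad\text{for all }P\ne Q\text{ in }\cP .
\end{equation}
We recall the argument of \cite{MM}. The scalar product $-\av{u\,\pi v}$ is
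bounded by $1$ in absolute value on $\Omega$, because $1+\av{u\,\pi u}\ge0$.
Expanding $\varphi(-y)=\sum_{n\ge2}y^n/n(n-1)$ writes $\cE(P-Q)$ as a positive
combination of the squared norms of the moments of $P-Q$, which proves
(\ref{eq:frus}).

By (\ref{eq:dV}), the derivative of $\Sigma$ at $Q$ towards $\T Q$ is
$-2\cE(\T Q-Q)$. Hence, for frustrated kernels,
\begin{equation}\label{eq:min}
\text{a minimizer of $\Sigma$ on a convex $\T$-invariant set is a fixed point.}
\end{equation}

\subsection{Ordering distributions}

Write $P\preceq Q$ if $\int g\,dP\le\int g\,dQ$ for all continuous convex $g$.
We say that $P$ and $Q$ are \emph{comparable} if $P\preceq Q$ or $Q\preceq P$.
The order is closed, and $\Oo\preceq Q\preceq\Ii$ for all $Q\in\cP$. Monotone
sequences converge, since differences of convex functions are dense among
continuous functions.

For convex $g$, the integrand in (\ref{eq:T}) is convex in $N_j$, and hence in
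each $u_i$. So $\T$ preserves the order, and $\T^\ell\Ii$ decreases to the
largest fixed point $Q^\infty$. This recovers \cite[Proposition 1]{MM}:
reconstruction is solvable if and only if there is a fixed point other than
$\Oo$.

Along ordered directions, convexity holds for all kernels. The next lemma
expresses the positivity of a conditional mutual information. A version for
binary symmetric channels is used in \cite{KYMP}.

\begin{lemma}\label{l:cvx}
Let $Q,Q'$ be comparable and $b=Q'-Q$. Then $\cE(b)\ge0$, and
$r\mapsto\cV(Q+rb)$ is convex on $[0,1]$. It is strictly convex if $b\neq0$ and
$\pi$ is invertible with positive entries.
\end{lemma}

\begin{proof}
We may assume $Q\preceq Q'$. By Strassen's theorem \cite{Str} there are
$u\sim Q$ and $u'\sim Q'$ with $\E[u'|u]=u$. Let $(v,v')$ be an independent copy
of this pair. If $\omega\ge0$ is affine in each of its two arguments, then
\begin{align*}
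\iint\omega\log\omega\;db\,db
&=\E\left[\omega(u',v')\log
\frac{\omega(u',v')\,\omega(u,v)}{\omega(u',v)\,\omega(u,v')}\right]\\
&\ge\E\,\omega(u',v')-\E\,\frac{\omega(u',v)\,\omega(u,v')}{\omega(u,v)}=0 .
\end{align*}
We used $\log y\ge1-1/y$ and then conditioned on $(u,v)$, with the convention
$0/0=0$. The choice $\omega=1+\av{u\,\pi v}$ gives $\cE(b)\ge0$.

The second derivative of $\cV(Q+rb)$ is $k(k+1)$ times an average of such
integrals, with $\omega=\av{N_{k-1}(1+\pi u)(1+\pi v)}$. It is therefore
non-negative. Suppose $\pi$ has positive entries and one of these integrals
vanishes. Then the ratio in the logarithm equals $1$ on the whole support, in
particular when $(v,v')=(u,u')$. This is the case of equality in the
Cauchy--Schwarz inequality, so $1+\pi u$ and $1+\pi u'$ are proportional, hence
equal. For invertible $\pi$ this forces $b=0$.
\end{proof}

\section{Variational principle}\label{s:var}

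\subsection{The corrected complexity}

The failure of (\ref{eq:frus}) at $R\in\cP$ is measured by the continuous
function
\[
\Gamma(R)=\max_{P\in\cP}\,[-\cE(P-R)]\ \ge0 .
\]
A \emph{splitting} of $Q$ is a representation
\[
Q=tP+(1-t)R,\qquad t\in[0,1],\quad P,R\in\cP,\quad P\text{ comparable with }\T Q .
\]
For a parameter $\theta\ge0$ we define the \emph{corrected complexity}
\begin{equation}\label{eq:def}
\Sigma_\theta(Q)=\Sigma(Q)+\min_{\text{splittings}}\,
(1-t)\,\big[\theta+\Gamma(R)+t\,\cE(P-R)\big].
\end{equation}
The minimum exists by compactness, and the bracket is at least $\theta$. The
splittings with $t=0$ and $t=1$ show that
\begin{equation}\label{eq:props}
\Sigma\le\Sigma_\theta\le\Sigma+\Gamma+\theta,\qquad
\Sigma_\theta(Q)=\Sigma(Q)\ \text{ if $Q$ is comparable with }\T Q .
\end{equation}
In particular the correction vanishes at fixed points. For frustrated kernels
$\Gamma=0$, so that $\Sigma_0=\Sigma$ everywhere.

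A \emph{well} of $\Sigma_\theta$ is a connected component of a sublevel set
$\{Q:\Sigma_\theta(Q)\le h\}$ which does not contain $\Oo$.

\begin{propo}\label{p:main}
Let $\pi$ be any reversible kernel and $\theta\ge0$. Every connected component
of every sublevel set of $\Sigma_\theta$ contains a fixed point. Consequently
\[
\min_{Q\in\cP}\Sigma_\theta(Q)=\min_{Q=\T Q}\Sigma(Q),
\]
and reconstruction is solvable whenever $\Sigma_\theta$ has a well.
\end{propo}

\subsection{Criteria for solvability}

By Proposition \ref{p:main}, each of the following conditions implies that
reconstruction is solvable.
\begin{itemize}
\item[(a)] $\Sigma(Q)+\Gamma(Q)<0$ for some $Q$. For frustrated kernels this is
(\ref{eq:MM}).
\item[(b)] $\Sigma(Q)<0$ for some $Q$ comparable with $\T Q$, for instance
$Q=\T^\ell\Ii$.
\item[(c)] For some $Q$, some continuous $\Psi:\cP\to\mathbb R$ and some level
$\Psi(\Oo)<x<\Psi(Q)$, one has $\Sigma_\theta>\Sigma_\theta(Q)$ throughout
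$\{\Psi=x\}$.
\end{itemize}
Condition (c) can hold when the complexity is nowhere negative.

For the Potts ferromagnet with $\rho=(q-1)\lambda<1$, condition (a) can be made
explicit. We have
\[
B(b,b)=\sum_{n\ge2}\frac{(-\lambda)^n}{n(n-1)}\,
\Big\|\int u^{\otimes n}db\Big\|^2 ,
\]
and $\av{u^2}\le q-1$ on $\Omega$. Keeping only the odd terms gives
$\Gamma\le(k+1)\rho^3/[3(1-\rho^2)]$. For fixed $q$ this is $O(k^{-1/2})$ in the
range $k\lambda^2\le1$.

\subsection{Deformation to a fixed point}

Fix $\theta$ and $R$. We use a recursion in which each input is a true message
with probability $a$, a sample of $R$ with probability $s$, and trivial
otherwise. For $a,s\ge0$ with $a+s\le1$, let
\begin{align*}
Q_{a,s}(P)&=aP+sR+(1-a-s)\Oo,\qquad G_{a,s}(P)=\T Q_{a,s}(P),\\
L_{a,s}(P)&=a\,\cE(P)+s\,[\cE(R)+\Gamma(R)+\theta]-\cV(Q_{a,s}(P)).
\end{align*}
Note that $G_{a,s}(P)$ is increasing in each of $a$, $s$ and $P$. We call the
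triple $(a,s,P)$ \emph{ordered} if $P$ is comparable with $G_{a,s}(P)$, and
\emph{stationary} if the two are equal.

A single subscript $t$ stands for $(t,1-t)$. Expanding the quadratic form gives
\[
L_t(P)=\Sigma(Q_t(P))+(1-t)\,[\theta+\Gamma(R)+t\,\cE(P-R)].
\]
Thus, if $(t,1-t,P)$ is ordered,
\begin{equation}\label{eq:L}
\Sigma_\theta(Q_t(P))\le L_t(P),
\end{equation}
with equality for an optimal splitting.

\begin{lemma}\label{l:desc}
Let $(a,s,P)$ be ordered, and write $G=G_{a,s}$. The polygonal path through
$P,G(P),G^2(P),\dots$ consists of ordered triples and converges to a stationary
one. The function $L_{a,s}$ does not increase along it. If $a>0$, $G(P)\ne P$,
and $\pi$ is invertible with positive entries, then $L_{a,s}(G(P))<L_{a,s}(P)$.
\end{lemma}

\begin{proof}
Suppose $P\preceq G(P)$; the other case is the same with the order reversed.
The iterates increase, so they converge, and the limit is stationary. It is
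enough to examine the first segment $P_r=P+rb$, where $b=G(P)-P$. It is
ordered because $P_r\preceq G(P)\preceq G(P_r)$. Put $v(r)=\cV(Q_{a,s}(P_r))$.
By (\ref{eq:dV}), $v'(r)=a(k+1)B(G(P_r),b)$, and therefore
\[
\frac{d}{dr}L_{a,s}(P_r)=-2a(1-r)\,\cE(b)-[v'(r)-v'(0)] .
\]
Both claims about $L_{a,s}$ now follow from Lemma \ref{l:cvx}.
\end{proof}

The main step is to move the parameters from $(t,1-t)$ to $(1,0)$. Let
\[
\Delta(t,\varepsilon)=\{(a,s):\ a\ge0,\ \ 0\le s\le1-t,\ \
1-\varepsilon\le a+s\le1\}.
\]

\begin{lemma}\label{l:def}
Let $\cC\subseteq\cP$ be closed and convex. Suppose that, for some
$\varepsilon>0$, it is mapped into itself by $G_{a,s}$ for all
$(a,s)\in\Delta(t,\varepsilon)$. If $P\in\cC$ and $(t,1-t,P)$ is ordered, there
is a fixed point $P^*\in\cC$ such that
\[
\Sigma(P^*)\le L_t(P)-\theta(1-t),
\]
and such that $P^*$ and $Q_t(P)$ lie in the same component of
$\{\Sigma_\theta\le L_t(P)\}$.
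\end{lemma}

This lemma is proved in Appendix \ref{a:def}.

\begin{proof}[Proof of Proposition \ref{p:main}]
Given $Q$, apply Lemma \ref{l:def} to an optimal splitting, with $\cC=\cP$. It
yields a fixed point in the component of $Q$ in
$\{\Sigma_\theta\le\Sigma_\theta(Q)\}$. This proves the first assertion. The
formula for the minimum follows, because the fixed points form a compact set on
which $\Sigma_\theta=\Sigma$. Finally, a fixed point in a well is different
from $\Oo$.
\end{proof}

\section{Exact thresholds}\label{s:sharp}

\subsection{Wells appear at the reconstruction threshold}

Given a reversible kernel $\pi_1$, consider the family
\[
\pi_\lambda(y|x)=\lambda\,\pi_1(y|x)+(1-\lambda)\,\nu(y),\qquad 0<\lambda\le1 .
\]
Let $\lambda_{\rm r}$ be the infimum of the $\lambda$ for which reconstruction
is solvable, with $\inf\emptyset=\infty$. Each edge forgets its input with
probability $1-\lambda$, so $\lambda_{\rm r}\ge1/k$.

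We call $\pi_1$ \emph{lumpable} if it preserves the space of functions constant
on the blocks of some partition of the alphabet, other than the partition into
singletons and the one-block partition. A generic kernel is invertible and not
lumpable.

\begin{propo}\label{p:sharp}
Let $\pi_1$ be invertible, and either a Potts kernel or not lumpable. Let
$\theta>0$. Then $\Sigma_\theta$ has no well for $\lambda<\lambda_{\rm r}$, and
has a well for every $\lambda\in(\lambda_{\rm r},1)$.

If $\pi_1$ is also frustrated, the same holds for the uncorrected complexity
$\Sigma$. In that case, for every $\lambda\in(\lambda_{\rm r},1]$, some well of
$\Sigma$ contains a finitely supported distribution.
\end{propo}

We first construct a set that traps the recursion.

\begin{lemma}\label{l:trap}
Let $\pi_1$ be as in Proposition \ref{p:sharp} and
$\lambda_{\rm r}<\lambda\le1$. There are a non-empty closed convex set
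$\cK\subset\cP$ with $\Oo\notin\cK$, and a number $\delta>0$, such that
$W_1(Q,\cK)\le\delta$ implies $\T Q\in\cK$.
\end{lemma}

\begin{proof}
Choose $\lambda'<\lambda$ for which reconstruction is solvable, and let
$Q'\neq\Oo$ be the largest fixed point at $\lambda'$. Put
$\kappa=\lambda'/\lambda$ and $\cK=\{Q:Q\succeq Q'\}$.

We claim that the support $S$ of $Q'$ spans the space of centered functions.
Let $\mathcal A$ be the span of $\{1+\pi_{\lambda'}u:u\in S\}$. It contains $1$,
because $Q'$ has mean zero. By the fixed point equation, the span of
$\{1+u:u\in S\}$ is the span of the $k$-fold products of elements of
$\mathcal A$. This space contains $\mathcal A$ and
$\mathcal A\cdot\mathcal A$. It has the same dimension as $\mathcal A$, since
$\pi_{\lambda'}$ is invertible, so it equals $\mathcal A$. Hence $\mathcal A$ is
an algebra preserved by $\pi_1$. It therefore consists of the functions
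constant on the blocks of a partition, which has at least two blocks because
$Q'\ne\Oo$. If $\pi_1$ is not lumpable, the blocks are singletons. The same
holds for a Potts kernel, since the partition is then invariant under all
permutations. This proves the claim.

It follows that $H(p)=\max_{u\in S}\av{pu}>0$ for every centered unit vector
$p$. By compactness,
\[
c=\min_p\int\big(\av{pu}-\kappa H(p)\big)_+\,dQ'(u)>0 .
\]
Let $\delta=(1-\kappa)c$, and suppose $W_1(Q,\cK)\le\delta$. We show that
\begin{equation}\label{eq:dom}
\int g(u)\,dQ(u)\ge\int g(\kappa u)\,dQ'(u)\qquad\text{for all convex }g .
\end{equation}
We may take $g$ to be a maximum of finitely many affine functions. After
subtracting an affine function, $g\ge0=g(0)$. Keep only the zero function and
the pieces that agree with $g$ somewhere on $\kappa S$. This does not increase
the left side of (\ref{eq:dom}) and does not change the right side.

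If now $g=0$ there is nothing to prove. Otherwise rescale $g$ so that its
steepest piece has a unit slope $p$. That piece is non-negative at some point
of $\kappa S$, so $g(u)\ge(\av{pu}-\kappa H(p))_+$ and $\int g\,dQ'\ge c$. Since
$g$ is convex and $1$-Lipschitz,
\[
\int g\,dQ\ \ge\ \int g\,dQ'-\delta\ \ge\ \kappa\int g\,dQ'\ \ge\
\int g(\kappa u)\,dQ'(u).
\]
This is (\ref{eq:dom}). Finally $\pi_\lambda(\kappa u)=\pi_{\lambda'}u$, so the
recursion at $\lambda$ sends the law of $\kappa u$, $u\sim Q'$, to $Q'$.
Monotonicity gives $\T Q\succeq Q'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:sharp}]
Below $\lambda_{\rm r}$ there is no well, by Proposition \ref{p:main}. Above it,
take $\cK$ and $\delta$ as constructed in Lemma \ref{l:trap}. The set $\cK$
contains $\Ii$, and hence $Q^\infty$. Let $m$ be the least complexity of a fixed
point in $\cK$, and let $\cM$ be the compact set of fixed points in $\cK$
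attaining it. We show that $\cM$ is relatively open in $\{\Sigma_\theta\le m\}$.
It is then a union of components, and these are wells.

Let $Q_n\to Q^*\in\cM$ with $\Sigma_\theta(Q_n)\le m$, and take optimal
splittings $(t_n,P_n,R_n)$. Since $\theta(1-t_n)\le m-\Sigma(Q_n)\to0$, we have
$t_n\to1$. Fix a large $n$ and a small $\varepsilon$, and use $R=R_n$. By Lemma
\ref{l:trap}, the maps $G_{a,s}$ with $(a,s)\in\Delta(t_n,\varepsilon)$ send
$\cK$ into itself, and $G_{t_n}(P_n)=\T Q_n$ belongs to $\cK$. Apply Lemma
\ref{l:def} to $\T Q_n$ with $\cC=\cK$, and then Lemma \ref{l:desc}:
\[
m+\theta(1-t_n)\ \le\ L_{t_n}(\T Q_n)\ \le\ L_{t_n}(P_n)\ =\
\Sigma_\theta(Q_n)\ \le\ m .
\]
So $t_n=1$ and $P_n=Q_n$. As $\lambda<1$, the kernel has positive entries, and
the strict part of Lemma \ref{l:desc} gives $Q_n=\T Q_n$. Hence $Q_n\in\cM$, as
required.

Now let $\pi_1$ be frustrated. The set $\cD=\{Q:W_1(Q,\cK)\le\delta\}$ is
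compact, convex and $\T$-invariant. It does not contain $\Oo$, because
$\T\Oo=\Oo\notin\cK$. By (\ref{eq:min}), the minimizers of $\Sigma$ on $\cD$ are
fixed points, and so lie in $\cK$. The minimum over the compact set
$\{W_1(\cdot,\cK)=\delta\}$ is therefore strictly larger. Thus every $Q$ close
enough to a minimizer lies in a well. Finitely supported distributions are
dense in $\cP$, which concludes the proof.
\end{proof}

\subsection{Comparison with the sign criterion}

For frustrated $\pi_1$, let $\lambda_{\rm c}$ be the infimum of the $\lambda$
with $\min\Sigma<0$. It is the best bound on $\lambda_{\rm r}$ that
(\ref{eq:MM}) can give. Write $\|\pi\|$ for the norm of $\pi$ on centered
functions, and let $\lambda_{\rm KS}=1/(\sqrt k\,\|\pi_1\|)$. The following was
expected in \cite{MM} on numerical and physical grounds.

\begin{propo}\label{p:strict}
If $\pi_1$ is frustrated and $\lambda_{\rm r}<\min(1,\lambda_{\rm KS})$, then
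$\lambda_{\rm r}<\lambda_{\rm c}$.
\end{propo}

Let $M(Q)$ be the covariance operator of $Q$, so that
$\av{w\,M(Q)w}=\int\av{wu}^2dQ(u)$. We denote its Hilbert--Schmidt norm by
$|M(Q)|$. We need an expansion of the kind used in \cite{BCMR,Sly}, which is
proved in Appendix \ref{a:mom}.

\begin{lemma}\label{l:mom}
If $j\|\pi\|^2\le1$, then $M(\T_jQ)=j\,\pi M(Q)\pi+O(|M(Q)|^2)$, with a constant
depending only on $\nu$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{p:strict}]
We know that $\lambda_{\rm r}\le\lambda_{\rm c}$. Suppose both equal
$\lambda_0$. By Lemma \ref{l:mom} there is $m_0>0$ such that, for $\lambda$ near
$\lambda_0$, every non-trivial fixed point has $|M|\ge2m_0$.

Take $\lambda_n\to\lambda_0$ with $\min\Sigma<0$. By (\ref{eq:min}) the
minimizers are non-trivial fixed points. A limit point $Q$ of them has
$|M(Q)|\ge2m_0$ and $\Sigma(Q)\le0$ at $\lambda_0$. On the other hand
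$\Sigma\ge0$ at $\lambda_0$ by continuity, so its zeros are fixed points.
Therefore $\Sigma>0$ on the compact set $\{|M|=m_0\}$. Criterion (c) holds with
$\Psi=|M|$, and it persists for $\lambda$ slightly smaller than $\lambda_0$.
This contradicts the definition of $\lambda_{\rm r}$.
\end{proof}

\section{The uncorrected principle and the ferromagnetic Potts channel}
\label{s:ferro}

\subsection{Counterexamples}

For the Potts channel we now let $\lambda$ be the eigenvalue, as in the
introduction. Let $Q_\alpha$ be the law of $\alpha w$ with $w\sim\Ii$. These
distributions form the trial family of \cite{MM}, whose parameter is
$\mu=(1-\alpha)(q-1)/q$.

\begin{propo}\label{p:false}
For every $k\ge2$, implication (\ref{eq:MM}) fails in the following cases.
\begin{itemize}
\item[(i)] The kernel is $\pi_\lambda$ with $0<\lambda<1/k$, where $\pi_1$ has
eigenvalues of both signs on centered functions.
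\item[(ii)] The kernel is the Potts channel with $q\in\{2,3,4\}$, and
$\lambda<k^{-1/2}$ is close enough to $k^{-1/2}$. For $q=3$ the trial
distribution can be taken invariant under permutations of the colors. For $q=4$
it can be taken of the form $Q_\alpha$.
\end{itemize}
\end{propo}

In (ii) we use that reconstruction is unsolvable for $0<\lambda<k^{-1/2}$. This
is \cite{BRZ} for $q=2$. For $q=3,4$ it is \cite{Sly,MSS} when $k$ is large, and
the preprints \cite{O3,O4} are needed only for the remaining $k$.

\begin{proof}
(i) Combining two eigenvectors, we find a small centered $v$ with
$\av{v\,\pi v}=0$ and $\pi v\ne0$. Let $Q$ be uniform on $\{v,-v\}$. Then
$\cE(Q)=0$, while (\ref{eq:dV}) gives $\cV(Q)\ge B(\T_1Q,Q)>0$. So
$\Sigma(Q)<0$, although $\lambda<1/k\le\lambda_{\rm r}$.

(ii) By continuity in $\lambda$, it suffices to find a negative value of
$\Sigma$ when $k\lambda^2=1$. We use $\varphi(y)=y^2/2-y^3/6+O(y^4)$.

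Let $w,w'$ be independent with a common law in $\cP$, and put $Y=\av{ww'}$.
Choose this law so that $\E Y^3>0$. For $q=2$ any asymmetric two-point law will
do. For $q\ge3$ take $\Ii$, for which
\[
\E Y^2=q-1,\qquad \E Y^3=(q-1)(q-2).
\]
Let $u=\alpha w$ with probability $\varepsilon$ and $u=0$ otherwise, and let $Q$
be the law of $u$. Since $z_{k+1}=1$ unless at least two inputs are non-zero,
\[
\Sigma(Q)=\frac{k+1}2\,\varepsilon^2\,
\E\big[\varphi(\lambda\alpha^2Y)-k\,\varphi(\lambda^2\alpha^2Y)\big]
+O(\varepsilon^3).
\]
The expectation equals $-\frac16\lambda^3(1-\lambda)\alpha^6\,\E Y^3+O(\alpha^8)$.
Taking first $\alpha$ and then $\varepsilon$ small gives $\Sigma(Q)<0$.

It remains to treat $Q_\alpha$ for $q=4$. Put $d=k+1$ and $\beta=\lambda\alpha$.
Then
\[
z_d-1=\sum_{|J|\ge2}\beta^{|J|}\Big\langle\prod_{i\in J}w_i\Big\rangle ,
\]
where $J$ runs over subsets of $\{1,\dots,d\}$ and the terms are orthogonal.
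From $\E\,w(x)w(y)=q\delta_{x,y}-1$ we get $\E\av{w_1w_2w_3}^2=6$ and
$\E\av{w_1w_2}\av{w_2w_3}\av{w_3w_1}=3$. A product of three pair terms has
non-zero mean only if the pairs coincide or form a triangle. Hence
\begin{align*}
\E(z_d-1)^2&=3\tbinom d2\beta^4+6\tbinom d3\beta^6+O(\beta^8),\\
\E(z_d-1)^3&=\Big[6\tbinom d2+18\tbinom d3\Big]\beta^6+O(\beta^7).
\end{align*}
It follows that
\[
\cV(Q_\alpha)=\tbinom d2\big(\tfrac32\beta^4-\beta^6\big)+O(\alpha^7),\qquad
\cE(Q_\alpha)=\tfrac d2\big(\tfrac32\lambda^2\alpha^4-\lambda^3\alpha^6\big)
+O(\alpha^8).
\]
At $k\lambda^2=1$ we obtain
$\Sigma(Q_\alpha)=-\frac d2\lambda^3(1-\lambda)\alpha^6+O(\alpha^7)$, which is
negative for small $\alpha>0$.
\end{proof}

\subsection{Five or more colors}

\begin{propo}\label{p:true}
For every $q\ge5$ there is $k_0(q)$ such that, for $k\ge k_0(q)$, implication
(\ref{eq:MM}) holds for all ferromagnetic Potts channels with $q$ colors.
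\end{propo}

We rely on a theorem of Sly \cite{Sly}. For $q\ge5$, the ferromagnetic and
antiferromagnetic reconstruction thresholds $\lambda^\pm(k)$ satisfy
$\sqrt k\,\lambda^\pm(k)\to\pm C_q$ as $k\to\infty$, with the same constant
$C_q\in(0,1)$. We shall turn a negative value for the ferromagnet into a well
for a slightly weaker antiferromagnet.

\begin{proof}
Write $\Sigma^\lambda$ for the complexity at eigenvalue $\lambda$, and put
$x=k\lambda^2$. Fix $x_0\in(C_q^2,1)$ and consider $\lambda$ of either sign with
$x\le x_0$. Since $|\av{uv}|\le q-1$ on $\Omega$,
\[
B(P,Q)=\tfrac12\lambda^2\,(1+O(k^{-1/2}))\,{\rm tr}\,[M(P)M(Q)].
\]
With (\ref{eq:dV}) and Lemma \ref{l:mom}, this gives, for $M=M(Q)$,
\[
\Sigma^\lambda(Q)=\frac x4\,|M|^2\,\big[1-x+O(k^{-1/2})+O(|M|)\big].
\]
So there are $c,m_0>0$, depending only on $q$, such that for large $k$
\begin{equation}\label{eq:wall}
\Sigma^\lambda(Q)\ge c\,x\,|M|^2\qquad\text{whenever }|M|\le m_0 .
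\end{equation}

Suppose that, for arbitrarily large $k$, there are an unsolvable $\lambda>0$ and
a $Q$ with $\Sigma^\lambda(Q)<0$. By Sly's theorem $x\le C_q^2+o(1)$, and then
(\ref{eq:wall}) gives $|M(Q)|>m_0$. Let $\lambda'=-\sqrt{1-\delta}\,\lambda$ with
$\delta\in(0,1)$. For $|y|\le q-1$,
\[
|\varphi(\lambda y)-\varphi(\lambda'y)|\le C\lambda^2(\delta+k^{-1/2}).
\]
Change $\lambda$ into $\lambda'$ in one input of $\cV$ at a time, using
(\ref{eq:chain}), and also in $\cE$. We obtain
\[
\Sigma^{\lambda'}(Q)\le\Sigma^{\lambda}(Q)+C'x(\delta+k^{-1/2})
\le C'x(\delta+k^{-1/2}),
\]
where $C$ and $C'$ depend only on $q$. By (\ref{eq:wall}),
$\Sigma^{\lambda'}\ge c(1-\delta)x\,m_0^2$ on $\{|M|=m_0\}$. Thus criterion (c)
holds for the frustrated kernel with eigenvalue $\lambda'$, provided $\delta$ is
a small constant and $k$ is large. Reconstruction is then solvable at
$\lambda'$. Since $k\lambda'^2\le(1-\delta)C_q^2+o(1)$, this contradicts Sly's
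theorem.
\end{proof}

\section{Conclusion and open problems}\label{s:end}

The complexity determines the reconstruction threshold through the connectivity
of its sublevel sets. For frustrated kernels one can use the functional of
\cite{MM} as it stands. For the others a correction such as (\ref{eq:def}) is
needed in general.

We have not computed new numerical values of thresholds. When the complexity is
non-negative, exhibiting a well requires a lower bound on a separating set,
which is more work than evaluating one trial distribution. It would be useful
to know whether, for antiferromagnetic Potts channels, the level sets of $|M|$
always suffice.

Two cases are left undecided. Proposition \ref{p:sharp} does not cover singular
kernels, or lumpable kernels other than Potts, although Proposition
\ref{p:main} does. Also, we do not know whether (\ref{eq:MM}) holds for the
ferromagnet with $q\ge5$ and small $k$. In particular, the individual entries
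of Table I of \cite{MM} are neither confirmed nor refuted here.

\appendix

\section{Proof of the deformation lemma}\label{a:def}

For $t=1$, Lemma \ref{l:def} follows from Lemma \ref{l:desc} and (\ref{eq:L}).
Assume $t<1$. Moving along the line $a+s=1$ does not preserve the order, but
changing only $a$ or only $s$ does. We use the latter moves to identify the
partial derivatives of a value function.

Let $\Delta=\Delta(t,\varepsilon)$ and fix $h>L_t(P)$. The ordered triples
$(a,s,P')\in\Delta\times\cC$ with $L_{a,s}(P')\le h$ form a compact set. Let
$\cD_{h,\varepsilon}$ be the component of $(t,1-t,P)$ in this set, and define
\[
\Phi(a,s)=\min\{L_{a,s}(P'):\ (a,s,P')\in\cD_{h,\varepsilon}
\text{ is stationary}\},
\]
with $\Phi(a,s)=h$ if there is no such triple. By Lemma \ref{l:desc},
$\Phi(t,1-t)\le L_t(P)<h$.

\emph{The function $\Phi$ is Lipschitz.} Let $K$ bound $|\partial_aL|$ and
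$|\partial_sL|$ uniformly. Suppose $\Phi(a,s)<h$ is attained at $P'$. Let
$(a',s')\in\Delta$ differ from $(a,s)$ in one coordinate only, by an amount $r$
with $\Phi(a,s)+K|r|\le h$.

Move the parameters from $(a,s)$ to $(a',s')$, keeping $P'$ fixed. The triples
remain ordered, because $P'=G_{a,s}(P')$ and $G$ is monotone in each parameter.
Also $L$ stays at most $h$. Then follow the path of Lemma \ref{l:desc} at
$(a',s')$, which stays in $\cC$. We reach a stationary triple of
$\cD_{h,\varepsilon}$, so that
\begin{equation}\label{eq:touch}
\Phi(a',s')\le L_{a',s'}(P')\le\Phi(a,s)+K|r| .
\end{equation}
The outer inequality is trivial when $\Phi(a,s)+K|r|\ge h$, so it holds for all
moves parallel to an axis. Any two points of $\Delta$ are joined in $\Delta$ by
such moves, of total length at most a constant times their distance. Hence
$\Phi$ is Lipschitz, and differentiable almost everywhere by Rademacher's
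theorem.

\emph{A differential inequality.} Let $(a,s)$ be an interior point of
differentiability. If $\Phi(a,s)=h$, it is a maximum of $\Phi$ and the gradient
vanishes. Otherwise let $P'$ attain the minimum. By (\ref{eq:touch}), the
function $L_{\cdot,\cdot}(P')$ touches $\Phi$ from above along both axes, so the
two have the same partial derivatives. Using (\ref{eq:dV}) and
$\T Q_{a,s}(P')=P'$, we find
\[
\partial_a\Phi=-\cE(P'),\qquad
\partial_s\Phi=\cE(R)+\Gamma(R)+\theta-(k+1)B(P',R).
\]
Therefore
\[
(\partial_a-\partial_s)\Phi=-\cE(P'-R)-\Gamma(R)-\theta\le-\theta .
\]

By Fubini's theorem, on almost every line $a+s=c$ the function $\Phi$ is
non-increasing in $a$, with slope at most $-\theta$ once it is below $h$. For
$c$ near $1$ these lines start near $(t,1-t)$, where $\Phi<h$. Letting
$c\uparrow1$ gives
\[
\Phi(1,0)\le\Phi(t,1-t)-\theta(1-t)\le L_t(P)-\theta(1-t)<h .
\]
So $\cD_{h,\varepsilon}$ contains a triple $(1,0,P^*)$ with $P^*=\T P^*\in\cC$
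and $\Sigma(P^*)\le L_t(P)-\theta(1-t)$.

\emph{Passing to the limit.} Let $h\downarrow L_t(P)$ and
$\varepsilon\downarrow0$. The sets $\cD_{h,\varepsilon}$ are compact, connected
and decreasing, so their intersection is connected. It contains $(t,1-t,P)$
and, by compactness, a triple $(1,0,P^*)$ as above. All its triples are ordered
and satisfy $a+s=1$ and $L\le L_t(P)$. By (\ref{eq:L}), its image under
$(a,s,P')\mapsto Q_{a,s}(P')$ is a connected subset of
$\{\Sigma_\theta\le L_t(P)\}$. This image contains $Q_t(P)$ and $P^*$. \qed

\section{Expansion near the trivial distribution}\label{a:mom}

We prove Lemma \ref{l:mom}, writing $M=M(Q)$. For $n\le3$ and colors
$x_1,\dots,x_n$, independence gives $\E\prod_iN_j(x_i)=(1+c)^j$, where
$c=\E\prod_iN_1(x_i)-1$. Since $u$ is bounded and centered,
$|c|\le C\|\pi\|^2|M|$. Thus $j|c|\le C|M|$ is bounded, and
$(1+c)^j=1+jc+O(|M|^2)$. For any fixed polynomial $p$ of degree at most three
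with $p(1,\dots,1)=0$, we deduce
\begin{equation}\label{eq:poly}
\E\,p(N_j)=j\,\E\,p(N_1)+O(|M|^2).
\end{equation}

Let $w$ be a centered unit vector, $y=\av{wN_j}$ and $z=z_j$. Then
$\av{w\,M(\T_jQ)w}=\E[y^2/z]$, and
\[
\frac{y^2}z=y^2-y^2(z-1)+\frac{y^2}{z}(z-1)^2 .
\]
As $|y|\le Cz$, the last term lies between $0$ and $C^2z(z-1)^2$. The
polynomials $y^2(z-1)$ and $z(z-1)^2$ vanish when $j=1$, because $z_1=1$. By
(\ref{eq:poly}) their expectations are $O(|M|^2)$. The same formula gives
$\E\,y^2=j\av{w\,\pi M\pi w}+O(|M|^2)$. \qed

\end{document}
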